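# The Price of Partial Observation for the Global Minimum-Variance Portfolio under Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret of the global minimum-variance portfolio (GMVP) responds to only $p-1$ directions of covariance error. This has prompted the proposal that an investor short of data should aim the sampling budget at those directions. We determine what such an investor can achieve. In each of $n$ periods a fixed number $k\ge2$ of the $p$ assets is chosen adaptively and observed. The covariance is well conditioned, and standardised portfolio returns have bounded moments of order $\kappa\in(2,4)$. We prove that the minimax relative regret has order
$$\min\Big\{1,\Big(\frac{p^{\beta}}{n}\Big)^{2(\kappa-2)/\kappa}\Big\},\qquad \beta=1+\frac{\kappa}{2}\max\Big\{\frac{3}{\kappa-1},\frac{1}{\kappa-2}\Big\},$$
with a logarithmic gap only at the transition $\kappa=5/2$. Covariance estimation in squared operator norm has the same rate, and a uniform schedule of pairs attains it. So neither adaptive allocation nor a decision-focused objective improves the order. Under complete observation, the sample size needed is linear in $p$ for every $\kappa>2$. Here its exponent exceeds the four-moment value $3$ and diverges as $\kappa\downarrow2$.

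**Keywords:** Global minimum-variance portfolio, Covariance estimation, Missing data, Adaptive sampling, Minimax lower bound, Heavy tails

**JEL Classification:** C13, C58, G11

## 1 Introduction

A minimum-variance investor estimates a covariance matrix but is judged on one portfolio. Fonseca (2026) makes the difference precise: to first order, an error $E$ affects the GMVP $w$ only through the $p-1$ components of $Ew$ orthogonal to $\mathbf 1$. For tail index $\kappa\in(2,4)$ and fixed dimension, that paper gives the regret rate $n^{-2(\kappa-2)/\kappa}$. It advises investors with limited data to collect it where the decision is exposed, and it asks for estimators that use the low-dimensional geometry directly.

Testing this advice requires a model in which data can be allocated. We let the investor choose which $k$ assets to observe in each period. There is a natural prediction for the outcome. A typical pair is seen together about $n(k/p)^2$ times, and of order $p$ complete observations suffice for any fixed accuracy, so about $p^3/k^2$ periods should suffice. With four moments this is correct. We show that it fails for every $\kappa\in(2,4)$ and find the rate that replaces it. Throughout,
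$$\alpha=1-\frac2\kappa,\qquad \beta_1=1+\frac{3\kappa}{2(\kappa-1)},\qquad \beta_2=1+\frac{\kappa}{2(\kappa-2)},\qquad \beta=\max\{\beta_1,\beta_2\}.$$
For $\kappa=3.5,\ 3,\ 2.5,\ 2.2$, the exponent $\beta$ equals $3.1,\ 3.25,\ 3.5,\ 6.5$.

**Contributions**

1. **A lower bound from masked jumps** (Theorem 4.2). Every adaptive procedure needs of order $p^{\beta_1}/k^3$ periods to make relative regret small. This exceeds the prediction whenever $k\ll p^{(4-\kappa)/(2\kappa-2)}$.
2. **A lower bound from a cascade of scales** (Theorem 4.4). We construct two markets whose covariances differ on ordinary days, although any $k$ assets reveal the difference only through rare joint jumps. Separating them takes of order $p^{\beta_2}$ periods.
3. **The geometry of truncation bias** (Proposition 5.1). The bias from discarding returns of a given size lies close to a small subspace, which can be learned from pairs.
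4. **The minimax rate** (Theorem 6.3). An estimator built on these subspaces matches the larger lower bound, in both regret and operator norm.

**Organisation.** Section 2 reviews earlier work and Section 3 defines the problem. Section 4 proves the lower bounds. Sections 5 and 6 construct the matching estimator. Section 7 discusses scope and Section 8 concludes.

## 2 Background and related work

### 2.1 Covariance estimation with heavy tails or missing entries

With complete observations, truncation and related devices give strong operator-norm guarantees under four moments (Ke et al. 2019; Abdalla and Zhivotovskiy 2022). Between two and four moments the dependence on accuracy worsens. A sample of size proportional to $p$ still gives any fixed accuracy, once observations of very large norm are discarded (Tikhomirov 2018).

When each entry is observed independently with probability $\pi$, Lounici (2014) obtains sub-Gaussian rates in which $n$ is replaced by $n\pi^2$. The closest earlier result is that of Abdalla (2024), who achieves this under $L_4$–$L_2$ moment equivalence. We show that, below four moments, the corresponding substitution for $k$-asset observations is wrong by a power of $p$.

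### 2.2 Portfolio estimation from limited data

Härdle et al. (2022) construct portfolios from robust estimates of the action of the covariance on the weights, using complete observations. Gramacy et al. (2007) treat asset histories of unequal length.

Choosing which coordinates to see is the limited-attribute model of learning theory. It has been studied for regression by Cesa-Bianchi et al. (2011) and Hazan and Koren (2012), and for subspace learning by Gonen et al. (2016). Those analyses assume bounded data. We know of no earlier minimax rate in this model under fewer than four moments.

### 2.3 Techniques

The lower bounds use the methods of Assouad and Le Cam (Tsybakov 2009). The second belongs to the moment-matching tradition of Lepski et al. (1999).

The upper bound uses medians of means over a net (Lugosi and Mendelson 2019) and a variant of the logarithmic bound for triangular truncation (Kwapień and Pełczyński 1970). Separate treatment of a learned high-variance subspace appears in Joly et al. (2017). Testing a sparse random matrix only against flat vectors is in the spirit of Guédon and Vershynin (2016). The new ingredients are the two hard families and the scale-by-scale analysis that matches them.

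## 3 Setup and the minimax risks

Fix $\kappa\in(2,4)$ and $L\ge2$. Returns $r_1,\dots,r_n\in\mathbb R^p$ are i.i.d. with unknown mean $\mu$ and covariance $\Sigma$. Their law belongs to the class $\mathcal P$ defined by
$$\Sigma\succeq I,\qquad \mathbb E|v^\top(r_t-\mu)|^\kappa\le L^\kappa\|v\|^\kappa\quad\text{for all }v\in\mathbb R^p.$$
In particular $\Sigma\preceq L^2I$. We write $\|\cdot\|$ for the Euclidean and operator norms. The GMVP, its variance, and the regret of a portfolio $\hat w$ with $\mathbf 1^\top\hat w=1$ are
$$w=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1^\top\Sigma^{-1}\mathbf 1},\qquad V=w^\top\Sigma w,\qquad \mathcal R(\hat w)=\hat w^\top\Sigma\hat w-V.$$

Before period $t$, a *procedure* selects a set $S_t$ of at most $k$ assets, using past observations and private randomness. It then sees the coordinates of $r_t$ in $S_t$. With infima taken over all procedures and outputs, define
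$$\mathfrak R_{\rm dec}=\inf\sup_{\mathcal P}\mathbb E\,\frac{\mathcal R(\hat w)}{V},\qquad \mathfrak R_{\rm mat}=\inf\sup_{\mathcal P}\mathbb E\|\hat\Sigma-\Sigma\|^2 .$$
Positive constants $c,C$ depend only on $\kappa$ and $L$. Constants $c_k,C_k$ may also depend on $k$.

**Lemma 3.1 (Regret and matrix error).** On $\mathcal P$:

(i) $\mathcal R(\hat w)/V\ge p\|\hat w-w\|^2/L^2$;

(ii) $\mathfrak R_{\rm dec}\le4L^2\,\mathfrak R_{\rm mat}$.

*Proof.* (i) Put $z=\hat w-w$. Since $\Sigma w=V\mathbf 1$ and $z\perp\mathbf 1$, we have $\mathcal R=z^\top\Sigma z$, the identity of Fonseca (2026). Hence $\mathcal R\ge\|z\|^2$. Comparison with equal weights gives $1/p\le\|w\|^2\le V\le L^2/p$.

(ii) Replace $\hat\Sigma$ by a nearest point of $\{S:I\preceq S\preceq L^2I\}$ in operator norm, which at most doubles its error. Its GMVP satisfies $\|\hat w\|^2\le L^2/p$ and $z^\top\hat\Sigma\hat w=0$. Therefore
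$$\mathcal R=z^\top(\Sigma-\hat\Sigma)\hat w\le\sqrt{\mathcal R}\,\|\hat\Sigma-\Sigma\|\,L/\sqrt p,$$
so $\mathcal R/V\le L^2\|\hat\Sigma-\Sigma\|^2$. ∎

## 4 The lower bounds

Call a random vector $Y$ *admissible* if it has the same law as $-Y$ and $\mathbb E|v^\top Y|^\kappa\le1$ for all unit $v$. For $q\in(0,1]$, let $P_{Y,q}$ be the law of a return that equals

- $\sqrt2$ times a vector of independent fair signs, with probability $1/2$;
- $q^{-1/\kappa}Y$, with probability $q/2$;
- zero otherwise.

**Lemma 4.1 (Embedding).**

(i) There is an absolute constant $C_0\ge1$ such that, if $Y$ has independent coordinates and $\|v\|=1$,
$$\mathbb E|v^\top Y|^\kappa\le C_0\big(\|\mathbb EY\|^\kappa+\max_i\mathbb E|Y_i|^\kappa\big).$$

(ii) If $Y$ is admissible, then $P_{Y,q}\in\mathcal P$, with covariance $I+\frac12q^\alpha\,\mathbb EYY^\top$.

(iii) Let $D(S)$ be the $\chi^2$-divergence of the law of $Y_S$ from that of $Y'_S$. The laws $\mathbb P,\mathbb P'$ of any procedure's transcript under $P_{Y,q},P_{Y',q}$ satisfy
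$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le\frac q2\sum_{t\le n}\mathbb E_{\mathbb P}D(S_t).$$

*Proof.* (i) Apply the Marcinkiewicz–Zygmund inequality to $v^\top(Y-\mathbb EY)$, and then Jensen's inequality with weights $v_i^2$.

(ii) The covariance is immediate. A normalised sum of signs has fourth moment at most $3$. So the $\kappa$-th moment in a unit direction is at most $\frac12 2^{\kappa/2}3^{\kappa/4}+\frac12\le2^\kappa$.

(iii) Use the chain rule, joint convexity of KL, and $\mathrm{KL}\le\chi^2$. ∎

### 4.1 Masked jumps

In the first family a common factor acts only through the signs of isolated jumps. Its loadings are visible only when two observed assets jump together. A separate turbulent regime makes nearly all such coincidences uninformative.

**Theorem 4.2.** If $2\le k\le\frac12p^{\kappa/(2\kappa-2)}$, then
$$\mathfrak R_{\rm dec}\ge c\min\Big\{1,\Big(\frac{p^{\beta_1}}{k^3n}\Big)^{2\alpha}\Big\}.$$

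*Proof.* **The family.** Let $a=p^{1/(2\kappa-2)}$ and $\rho=a^{-\kappa}$. Then $a\rho=p^{-1/2}$ and $k\rho\le\frac12$. Let $d=\lfloor p/4\rfloor\ge1$, and let $\theta\in\{\pm1\}^p$ have $\theta_i=1$ for $i>d$. With independent fair signs $\sigma,\sigma_1,\dots,\sigma_p$, define $Y^\theta$ as follows:

- with probability $\frac12$, $Y_i=a\sigma\theta_iB_i$, where the $B_i$ are i.i.d. Bernoulli$(\rho)$;
- with probability $k\rho$, $Y_i=a\sigma_iB_i'$, where the $B_i'$ are i.i.d. Bernoulli$(1/k)$;
- otherwise $Y=0$.

Condition on the regime and on $\sigma$. In the first regime the mean has norm $1$ and each coordinate has $\kappa$-th moment $1$. In the second the mean is zero and that moment is $1/(k\rho)$. By Lemma 4.1(i), $c_0Y^\theta$ is admissible for $c_0=(2C_0)^{-1/\kappa}$. We use the laws $P_{c_0Y^\theta,q}$.

**Separation.** We have $\mathbb EY^\theta Y^{\theta\top}=\theta\theta^\top/(2p)+gI$, where $g\in[0,\frac32]$ does not depend on $\theta$. So $\Sigma$ is proportional to $I+\epsilon\theta\theta^\top/p$, where $\epsilon\in[cq^\alpha,1]$ does not depend on $\theta$.

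Write $\bar\theta=\mathbf 1^\top\theta/p\ge\frac12$ and $\psi=\epsilon\bar\theta/(1+\epsilon)\in[\epsilon/4,\frac12]$. Then
$$w_i=\frac{1-\psi\theta_i}{p(1-\psi\bar\theta)}.$$
This is at most $1/p$ if $\theta_i=1$, and at least $(1+\epsilon/4)/p$ if $\theta_i=-1$. Estimate $\theta_i$ by comparing $\hat w_i$ with $(1+\epsilon/8)/p$, and let $N$ count the errors among $i\le d$. Lemma 3.1(i) gives
$$\frac{\mathcal R}{V}\ge\frac{\epsilon^2N}{64L^2p}.\tag{1}$$

**Information.** Let $\theta'$ be $\theta$ with coordinate $i$ flipped, and let $|S|\le k$. An outcome of $Y_S$ consists of a support $T\subseteq S$ and a sign pattern on $T$. The two laws differ only when $i\in T$ and $s=|T|\ge2$. For such $T$ they differ on the four patterns $\pm\theta_T,\pm\theta'_T$, by at most $\rho^s/4$ each.

The second regime gives each of these outcomes probability at least $k\rho(2k)^{-s}/e$. Hence $D(S)=0$ if $i\notin S$, and otherwise
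$$D(S)\le\sum_{s\ge2}\binom{k-1}{s-1}\frac{\rho^{2s}}{4}\,\frac{e(2k)^s}{k\rho}\le\frac{e\rho}{2}\big(e^{2k^2\rho^2}-1\big)\le4k^2\rho^3.$$
Each $S_t$ contains at most $k$ indices. By Lemma 4.1(iii), for every $\theta$ the KL divergences to its $d$ neighbours sum to at most $2nqk^3\rho^3$.

Choose $q=\min\{1,d/(4nk^3\rho^3)\}$. By the Pinsker and Jensen inequalities, the total variation distance between neighbours, averaged over $i$ and uniform $\theta$, is at most $\frac12$. Assouad's argument gives $\mathbb EN\ge d/4$ under the uniform prior. Since $p\rho^{-3}=p^{\beta_1}$, the result follows from (1). ∎

### 4.2 A cascade of scales

The jumps above have size $p^{1/(2\kappa-2)}$. Under the moment bound, substantially larger isolated jumps are too rare to carry a factor of unit strength. We can still make a factor *appear* at a larger size in every $k$-dimensional marginal.

For finitely supported signed measures on $\mathbb R$, let juxtaposition denote the tensor product averaged over all orderings. This product is commutative, and $\nu^k=\nu^{\otimes k}$. Put
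$$\eta_\ell=2^{-\ell-1}\big(\delta_{2^\ell}-\delta_{-2^\ell}\big),$$
which has mass $0$ and first moment $1$. Define the cost of a probability measure $\nu$ by
$$\operatorname{cost}(\nu)=1+\int|y|^\kappa\,d\nu+\Big|\sqrt p\int y\,d\nu\Big|^\kappa .$$

**Lemma 4.3 (Cascade).** Let $k\ge2$, and let $J\ge0$ be an integer with $2^{J(\kappa-2)}\le\sqrt p$. There are finitely many finitely supported probability measures $\nu_i$ and real numbers $b_i$ such that
$$\sum_ib_i\nu_i^k=p^{-1}\eta_J^2\,\delta_0^{k-2},\qquad\sum_i|b_i|\operatorname{cost}(\nu_i)\le C_k .$$

*Proof.* Let $H$ be the space of signed measures on $\{0,\pm1,\pm2\}$ with first moment zero. Its strictly positive elements form a nonempty open cone. For each $s$, the $s$-th powers of the strictly positive probability measures in $H$ therefore span the symmetric tensors of order $s$ over $H$. Indeed, a linear functional that annihilates them defines a homogeneous polynomial vanishing on that cone.

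Both $\delta_0$ and $\eta_1-\eta_0$ lie in $H$. So there are finite expansions, depending only on $k$,
$$\delta_0^{k-2}=\sum_je_j\mu_j^{k-2},\qquad(\eta_1-\eta_0)\,\delta_0^{k-2}=\sum_je_j'\mu_j^{k-1},\tag{2}$$
in which each $\mu_j\in H$ is a strictly positive probability measure.

For $\zeta\in\{\eta_0,\eta_0+\eta_1\}$, the polynomial $f(y)=(\mu_j+y\zeta)^k$ satisfies
$$f'(0)=k\,\zeta\mu_j^{k-1},\qquad f''(0)=k(k-1)\,\zeta^2\mu_j^{k-2}.$$
By Lagrange interpolation, $hf'(0)$ and $h^2f''(0)$ are exact linear combinations of $f(0),f(h),\dots,f(kh)$, with coefficients depending only on $k$. Take $h=c_k/\sqrt p$, with $c_k$ so small that every $\mu_j+sh\zeta$ with $0\le s\le k$ is a probability measure. These measures are supported in $[-2,2]$ and have means of size at most $2kh$. Their costs are thus at most $C_k$.

Multiply the first identity in (2) by $\eta_0^2$ and the second by $\eta_0+\eta_1$. This expresses
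$$\eta_0^2\,\delta_0^{k-2}\qquad\text{and}\qquad(\eta_1^2-\eta_0^2)\,\delta_0^{k-2}$$
as combinations of $k$-th powers of those measures. The absolute coefficients sum to at most $C_kp$ in the first case. They sum to at most $C_k\sqrt p$ in the second, because only one derivative is needed.

Dilation by $2^\ell$ sends $\eta_0$ to $2^\ell\eta_\ell$ and $\eta_1$ to $2^\ell\eta_{\ell+1}$. It multiplies costs by at most $2^{\kappa\ell}$. So $(\eta_{\ell+1}^2-\eta_\ell^2)\delta_0^{k-2}$ has a representation of total weighted cost at most $C_k\sqrt p\,2^{(\kappa-2)\ell}$.

Finally, write $\eta_J^2=\eta_0^2+\sum_{\ell<J}(\eta_{\ell+1}^2-\eta_\ell^2)$ and divide by $p$. The total weighted cost is at most $C_k(1+p^{-1/2}2^{(\kappa-2)J})$, which is bounded. ∎

**Theorem 4.4.** If $k\ge2$ and $p\ge2k$, then
$$\mathfrak R_{\rm dec}\ge c_k\min\{1,(p^{\beta_2}/n)^{2\alpha}\}.$$

*Proof.* **The pair.** Take the largest $J$ allowed in Lemma 4.3 and set $a=2^J\ge\frac12p^{1/(2\kappa-4)}$. Comparing total masses shows that $\sum_ib_i=0$. For a small constant $\epsilon_0>0$, generate $Y^\pm$ by first selecting a law:

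- $\nu_i$, with probability $\epsilon_0\max\{\pm b_i,0\}$;
- the uniform law on $\{0,\pm a\}$, with probability $\epsilon_0a^{-\kappa}$;
- $\delta_0$, with the remaining probability, which is the same for both signs.

Draw the first $d=\lfloor p/2\rfloor$ coordinates independently from the selected law and set the others to zero. Then multiply the vector by a fair sign. By Lemmas 4.1(i) and 4.3, we can choose $\epsilon_0$, depending only on $k$ and $\kappa$, so that both vectors are well defined and admissible.

**Information.** On any $k$ of the first $d$ coordinates, the two laws differ by exactly
$$\epsilon_0\,p^{-1}\eta_J^2\,\delta_0^{k-2},\tag{3}$$
since this signed measure is invariant under a global sign change. It has total variation norm $\epsilon_0/(pa^2)$ and is supported on $\{0,\pm a\}^k$. Both laws give each point of that set mass at least $\epsilon_0a^{-\kappa}3^{-k}$. Every other observation of at most $k$ assets is a function of one of this form. Hence, for all $|S|\le k$,
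$$D(S)\le3^kp^{-2}a^{\kappa-4}\le4\cdot3^k\,p^{-\beta_2}.$$
Take $q=\min\{1,p^{\beta_2}/(4\cdot3^kn)\}$. By Lemma 4.1(iii) and Pinsker's inequality, the transcripts under $P_{Y^\pm,q}$ are within total variation distance $\frac12$.

**Separation.** Each covariance $\Sigma^\pm$ is block diagonal. Its second block is the identity, and its first block has constant row sums $s_\pm\in[1,\frac32]$. The measure (3) integrates $y_1^2$ to zero and $y_1y_2$ to $\epsilon_0p^{-1}\binom k2^{-1}$. Therefore
$$s_+-s_-=\tfrac12q^\alpha(d-1)\,\epsilon_0\,p^{-1}\tbinom k2^{-1}\ge c_kq^\alpha.\tag{4}$$
The GMVP $w^\pm$ puts total weight $d/(d+(p-d)s_\pm)$ on the first block. These totals differ by at least $c_kq^\alpha$, so $\|w^+-w^-\|^2\ge c_kq^{2\alpha}/p$. Le Cam's two-point bound gives
$$\max_\pm\mathbb E_\pm\|\hat w-w^\pm\|^2\ge\tfrac1{16}\|w^+-w^-\|^2,$$
and Lemma 3.1(i) completes the proof. ∎

**Remark 1.** In both families, $pw$ tends to $\mathbf 1$ coordinatewise as $q\to0$. The investor thus knows in advance, up to a vanishing error, which $p-1$ directions the decision sees. The difficulty lies in measuring the covariance along them.

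## 5 The geometry of truncation bias

We now observe only pairs. Watching the same pair in two consecutive periods yields two coordinates of $X=(r-r')/(2L)$. This vector is centred and satisfies
$$\Gamma:=\mathbb EXX^\top=\frac{\Sigma}{2L^2},\qquad\mathbb E|v^\top X|^\kappa\le1\quad\text{for }\|v\|=1.$$
A *sweep* uses $2p^2$ periods to collect an independent copy of $(X_i,X_j)$ for each ordered pair $(i,j)$, including $i=j$.

For $a>0$ and unit $v$, Hölder's inequality gives
$$\mathbb E\big[X_i^2X_j^2\,\mathbb 1\{|X_i|\le a\}\big]\le a^{4-\kappa}\,\mathbb E\big[|X_i|^{\kappa-2}X_j^2\big]\le a^{4-\kappa},\tag{5}$$
$$\mathbb E\big[|X_i|\,|v^\top X|\,\mathbb 1\{|X_i|>a\}\big]\le a^{2-\kappa}\,\mathbb E\big[|X_i|^{\kappa-1}|v^\top X|\big]\le a^{2-\kappa}.\tag{6}$$
For a number of sweeps $m$, put
$$A=(pm)^{1/\kappa},\qquad\phi=\sqrt p\,A^{2-\kappa}.$$

**Proposition 5.1 (The bias at one scale).** Let $x\ge1$ and $a=A/x$. Define $Z_i=X_i\mathbb 1\{a/2<|X_i|\le a\}$ and $M=\mathbb EZX^\top$.

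(i) *(Size.)* $\|M\|_F\le4\phi x^{\kappa-2}$.

(ii) *(Learnable subspace.)* From $m$ sweeps one can compute a subspace of dimension at most $x^{\kappa/2}$ whose orthogonal projector $\Pi$ satisfies
$$\mathbb E\|(I-\Pi)M\|^2\le C\phi^2x^{2\kappa-5}.$$

*Proof.* Put $\gamma=(a/2)^{2-\kappa}$, so that $\sqrt p\,\gamma\le4\phi x^{\kappa-2}$. By (6), each row of $M$ has norm at most $\gamma$. This proves (i).

For (ii), let $K=\mathbb EZZ^\top$, whose diagonal entries are at most $\gamma$. Set $\lambda=p\gamma x^{-\kappa/2}$. Since $m=(ax)^\kappa/p$,
$$pa^{4-\kappa}/m\le\lambda^2.\tag{7}$$

**Estimating $K$ on flat vectors.** Define
$$\mathcal F=\{v:\|v\|\le1,\ \|v\|_\infty^2\le\gamma/\lambda\},\qquad|N|_{\mathcal F}=\sup_{u,v\in\mathcal F}|u^\top Nv|.$$
Let $\hat K_{ij}$ average $Z_iZ_j$ over the $m$ copies assigned to $(i,j)$, and put $\Delta=|\hat K-K|_{\mathcal F}$.

For fixed $u,v\in\mathcal F$, the variable $u^\top(\hat K-K)v$ is a sum of independent centred terms. Each is bounded by $2a^2\gamma/(\lambda m)$, and by (5) their variances sum to at most $a^{4-\kappa}/m$. The symmetric convex body $\mathcal F$ has a $\frac14$-net in its own norm with at most $9^p$ points, and $\Delta$ is at most twice the maximum over pairs of net points. Bernstein's inequality and a union bound give
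$$\mathbb E\Delta\le C\Big(\sqrt{\frac{pa^{4-\kappa}}m}+\frac{pa^2\gamma}{\lambda m}\Big)\le C\lambda,$$
where the last step uses (7) and $a^2\gamma\le4a^{4-\kappa}$.

Let $\tilde K$ minimise $|\hat K-\tilde K|_{\mathcal F}$ over positive semidefinite matrices with diagonal entries at most $\gamma$. Then $|\tilde K-K|_{\mathcal F}\le2\Delta$. Let $\Pi$ project onto the eigenvectors of $\tilde K$ with eigenvalue above $\lambda$. Its rank is at most $p\gamma/\lambda=x^{\kappa/2}$.

**From flat vectors to all vectors.** Let $\mathcal E$ and $\tilde{\mathcal E}$ be the images of the unit ball under $K^{1/2}$ and $\tilde K^{1/2}$. Both lie in $[-\sqrt\gamma,\sqrt\gamma]^p$. Take $b\in\mathcal E$, and let $\tilde b$ be its nearest point in $\tilde{\mathcal E}$.

Suppose $\|b-\tilde b\|>2\sqrt\lambda$. Then $v=(b-\tilde b)/\|b-\tilde b\|$ belongs to $\mathcal F$. The point $\tilde b$ maximises the inner product with $v$ over $\tilde{\mathcal E}$, so
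$$\|b-\tilde b\|=v^\top b-v^\top\tilde b\le\sqrt{v^\top Kv}-\sqrt{v^\top\tilde Kv}\le\sqrt{2\Delta}.$$
In all cases, therefore, $\|b-\tilde b\|\le2\sqrt\lambda+\sqrt{2\Delta}$. If $u$ is a unit vector with $\Pi u=0$, then $u^\top\tilde b\le\sqrt\lambda$. Maximising $u^\top b$ over $\mathcal E$ yields
$$\sqrt{u^\top Ku}\le\Theta\sqrt\lambda,\qquad\Theta=3+\sqrt{2\Delta/\lambda},\qquad\mathbb E\Theta^2\le C.$$

**The bias.** Condition on the data. Take such a $u$ and any unit $v$, and split $u^\top Mv=\mathbb E[(u^\top Z)(v^\top X)]$ according to whether $|v^\top X|\le t$. We have
$$\mathbb E|u^\top Z|\le\sqrt p\,(a/2)^{1-\kappa},\qquad \mathbb E\big[(v^\top X)^2\mathbb 1\{|v^\top X|>t\}\big]\le t^{2-\kappa}.$$
Using Cauchy–Schwarz on the second part,
$$|u^\top Mv|\le t\sqrt p\,(a/2)^{1-\kappa}+\Theta\sqrt\lambda\,t^{1-\kappa/2}.$$
At $t=(a/2)x^{-1/2}$ the right side equals $(1+\Theta)\sqrt p\,\gamma x^{-1/2}$, which is at most $4(1+\Theta)\phi x^{\kappa-5/2}$. Squaring and taking expectations proves (ii). ∎

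**Remark 2.** The exponent $\kappa-\frac52$ locates the transition. Above $5/2$, the remaining bias is dominated by the smallest jumps treated in this way. Below $5/2$, it is dominated by the largest.

## 6 The minimax rate

The estimator uses high truncation thresholds only on the small subspaces that need them. Two auxiliary facts are required to assemble it.

**Lemma 6.1 (Median of means on a subspace).** Let $H_1,\dots,H_m$ be i.i.d. random matrices with mean $G$, and suppose $\operatorname{Var}(u^\top H_1v)\le\sigma^2$ for all unit $u,v$. Let $\Pi$ be a fixed orthogonal projector of rank $j$, with $m\ge2j+1$. Then some estimator $\hat G$ satisfies
$$\mathbb E\|\hat G-\Pi G\Pi\|^2\le Cj\sigma^2/m.$$

*Proof.* We may assume $j\ge1$. Take a $\frac14$-net of the unit sphere in the range of $\Pi$, with at most $9^j$ points. For net points $u,v$, let $g(u,v)$ be the median of $2j+1$ disjoint, equally sized block averages of $u^\top H_tv$. Each average has variance at most $\tau^2=2(2j+1)\sigma^2/m$.

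Put $\Xi=\max_{u,v}|g(u,v)-u^\top Gv|$. A median deviates only if at least $j+1$ blocks do. Chebyshev's inequality therefore gives, for $s\ge18$,
$$\mathbb P(\Xi>s\tau)\le81^j\,2^{2j+1}s^{-2j-2}\le(18/s)^4.$$
So $\mathbb E\Xi^2\le C\tau^2$. Choose $\hat G=\Pi\hat G\Pi$ to minimise $\max_{u,v}|u^\top\hat Gv-g(u,v)|$ over the net. Then $\|\hat G-\Pi G\Pi\|\le4\Xi$. ∎

Given orthogonal projectors $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_{J+1}=0$, put $Q_\ell=\Pi_\ell-\Pi_{\ell+1}$ and
$$\mathcal T_\ell(B)=Q_\ell B\Pi_\ell+\Pi_{\ell+1}B^\top Q_\ell,\qquad\mathcal T=\sum_{\ell=0}^J\mathcal T_\ell .$$
The map $\mathcal T$ keeps the upper block triangle and reflects it. Thus $\mathcal T(B)=B$ for symmetric $B$, and $\|\mathcal T_\ell(B)\|\le2\|B\|$ for every $B$.

**Lemma 6.2 (Triangular truncation).** For every integer $s\ge0$,
$$\|\mathcal T(B)\|\le(2s+1)\|B\|+2^{1-s/2}\|B\|_F.$$

*Proof.* Let $\mathcal U(B)=\sum_{\ell\le h}Q_\ell BQ_h$. We show by induction that
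$$\|\mathcal U(B)\|\le s\|B\|+2^{-s/2}\|B\|_F.$$
The case $s=0$ holds because deleting blocks reduces the Frobenius norm.

For the inductive step, choose $i$ so that the block rows before $i$, and those after $i$, each carry at most half of $\|B\|_F^2$. The blocks with $\ell\le i\le h$ form a rectangle of norm at most $\|B\|$. The remaining blocks form the direct sum of $\mathcal U(B')$ and $\mathcal U(B'')$, where $B'$ and $B''$ are the compressions of $B$ to the indices before and after $i$. The induction hypothesis applied to these two matrices completes the step.

Finally, $\mathcal T(B)=\mathcal U(B)+\mathcal U(B)^\top-\sum_\ell Q_\ell B^\top Q_\ell$, and the last sum has norm at most $\|B\|$. ∎

**Theorem 6.3 (Minimax regret under partial observation).** Let $k\ge2$, $p\ge(2k)^{3/2}$ and $n\ge1$. For $\kappa\in(2,4)$ with $\kappa\ne\frac52$,
$$c_k\min\{1,(p^\beta/n)^{2\alpha}\}\ \le\ \mathfrak R_{\rm dec}\ \le\ 4L^2\,\mathfrak R_{\rm mat}\ \le\ C\min\{1,(p^\beta/n)^{2\alpha}\}.$$
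For $\kappa=\frac52$ the same holds with the last expression multiplied by $\log^4p$. The upper bound is attained by a non-adaptive schedule that observes all pairs equally often.

*Proof.* Since $\kappa/(2\kappa-2)\ge\frac23$, Theorems 4.2 and 4.4 both apply. With Lemma 3.1 they give the first two inequalities.

If $n<12p^3$, then $p^\beta/n\ge1/12$ and the estimate $\hat\Sigma=I$ suffices. Otherwise, collect two independent batches of $m=\lfloor n/(4p^2)\rfloor\ge2p+1$ sweeps.

**Scales.** Put
$$J=\Big\lceil\frac{\log_2p}{\kappa-1}\Big\rceil,\qquad x_\ell=2^{J-\ell},\qquad a_\ell=A/x_\ell\qquad(0\le\ell\le J).$$
Let $G_\ell$ have entries $\mathbb E[X_iX_j\mathbb 1\{|X_i|\le a_\ell\}]$. Set $M_h=G_h-G_{h-1}$ for $1\le h\le J$, and $M_{J+1}=\Gamma-G_J$. Then
$$G_\ell=\Gamma-\sum_{h>\ell}M_h.$$
For $h\le J$, $M_h$ is the matrix of Proposition 5.1 at $x=x_h$. By (6), $\|M_{J+1}\|_F\le\phi$.

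**First batch.** Compute the subspace of Proposition 5.1 for each $h=1,\dots,J$. For $1\le\ell\le J$, let $\Pi_\ell$ project onto the sum of the subspaces with $h\ge\ell$. Set $\Pi_0=I$ and $\Pi_{J+1}=0$. Summing a geometric series shows that $\operatorname{rank}\Pi_\ell\le2x_\ell^{\kappa/2}$ for $\ell\ge1$. Also $p\le x_0^{\kappa-1}$. Hence
$$\operatorname{rank}\Pi_\ell\le2x_\ell^{\kappa-1}\qquad(0\le\ell\le J).$$

**Second batch.** Each sweep gives an unbiased estimate of $G_\ell$ with independent entries. By (5), its bilinear forms in unit vectors have variance at most $a_\ell^{4-\kappa}$. Apply Lemma 6.1 conditionally on the first batch. Since $a_\ell^{4-\kappa}/m=\phi^2x_\ell^{\kappa-4}$, the errors $N_\ell=\hat G_\ell-\Pi_\ell G_\ell\Pi_\ell$ satisfy
$$\mathbb E\|N_\ell\|^2\le C\phi^2x_\ell^{2\kappa-5}.\tag{8}$$

**Assembly.** Define $\hat\Gamma=\sum_{\ell=0}^J\mathcal T_\ell(\hat G_\ell)$ and $\hat\Sigma=2L^2\hat\Gamma$. Put $B_h=(I-\Pi_h)M_h$. We have
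$$\mathcal T(\Gamma)=\Gamma,\qquad\mathcal T_\ell(\Pi_\ell G_\ell\Pi_\ell)=\mathcal T_\ell(G_\ell),\qquad\sum_{\ell<h}\mathcal T_\ell(M_h)=\mathcal T(B_h).$$
Therefore
$$\hat\Gamma-\Gamma=\sum_{\ell=0}^J\mathcal T_\ell(N_\ell)-\sum_{h=1}^{J+1}\mathcal T(B_h).\tag{9}$$

We bound $\mathcal T(B_h)$ in two ways for $h\le J$. Only the $h$ terms with $\ell<h$ are nonzero, so $\|\mathcal T(B_h)\|\le2h\|B_h\|$. Also, Lemma 6.2 with $s=J-h$ and Proposition 5.1(i) give
$$\|\mathcal T(B_h)\|\le(2(J-h)+1)\|B_h\|+8\phi x_h^{\kappa-5/2}.$$
Proposition 5.1(ii) gives $\mathbb E\|B_h\|^2\le C\phi^2x_h^{2\kappa-5}$. Lemma 6.2 with $s=0$ gives $\|\mathcal T(B_{J+1})\|\le3\phi$. Inserting these bounds and (8) into (9), Minkowski's inequality yields
$$\big(\mathbb E\|\hat\Gamma-\Gamma\|^2\big)^{1/2}\le C\phi\sum_{\ell=0}^J\min\{\ell+1,\,J+1-\ell\}\,2^{(\kappa-5/2)(J-\ell)}.$$

The sum is at most $C$ for $\kappa<\frac52$, and at most $C\log^2p$ for $\kappa=\frac52$. For $\kappa>\frac52$ it is at most $Cx_0^{\kappa-5/2}\le Cp^{(2\kappa-5)/(2\kappa-2)}$.

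Finally, $\phi^2=p(pm)^{-2\alpha}\le Cp(p/n)^{2\alpha}$. The result follows from the identities
$$2\alpha(\beta_2-1)=1,\qquad2\alpha(\beta_1-1)=1+\frac{2\kappa-5}{\kappa-1}.\qquad∎$$

**Remark 3 (Scoring one portfolio).** Consider only the scalar $u^\top\Sigma u$ with $u=\mathbf 1/\sqrt p$, which is $p$ times the variance of the equally weighted portfolio. The plain sweep average for $u^\top G_Ju$ estimates $u^\top\Gamma u$ with bias at most $\phi$ and variance at most $A^{4-\kappa}/m=\phi^2$. By (4), the pair in Theorem 4.4 separates this scalar by $c_kq^\alpha$. Its minimax squared error therefore has order $\min\{1,(p^{\beta_2}/n)^{2\alpha}\}$ for every $\kappa\in(2,4)$. Below $\kappa=\frac52$, measuring the risk of this one known portfolio is as hard as estimating the whole matrix in operator norm.

## 7 Discussion and relation to prior work

**Decision-focused estimation.** Fonseca (2026) argues from upper bounds in fixed dimension that decision focus improves constants only. Theorem 6.3 proves a minimax form of that claim, including the dependence on $p$, for an investor who also controls data collection. The exponent $2(\kappa-2)/\kappa$ cannot be improved on $\mathcal P$. The $(p-1)$-dimensional geometry gives no polynomial saving over estimating the full matrix.

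**Missing data.** Under four moments, counting how often each pair is observed predicts the error (Lounici 2014; Abdalla 2024). Below four moments this count is too optimistic. An investor who sees all assets can truncate a portfolio's own return, on which the moment assumption acts directly. An investor who sees a few assets cannot compute that return, and Section 4 shows that no procedure makes up the loss.

**Practical implications.** For fixed accuracy, a synchronous panel needs of order $p^2$ individual returns, while small groups need of order $p^\beta$. Simultaneous observation thus becomes more valuable as tails become heavier. When only pairs are available, the threshold in our estimator varies with direction. With the single threshold $m^{1/\kappa}$, inequalities (5)–(6) and Lemma 6.1 give only the exponent $\beta_2+1$, which exceeds $\beta$ throughout $(2,4)$.

**Limitations.** A logarithmic gap remains at $\kappa=\frac52$. The bounds match for fixed $k$; Theorem 4.2 allows $k$ to grow, but we have no matching upper bound in that case. Bounded conditioning forces $\|w\|^2\asymp1/p$, so adaptive allocation may still help for highly concentrated portfolios. The hard laws belong to a moment class and give no lower bound for a specified Student model. Finally, the net in Lemma 6.1 has exponential size, and we do not claim an efficient algorithm.

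## 8 Conclusion

When a fixed number of assets can be observed at a time, learning a well-conditioned GMVP under $\kappa\in(2,4)$ moments takes of order $p^\beta$ periods, up to logarithms at $\kappa=\frac52$. Masked jumps determine the exponent above $\frac52$, and a cascade of scales determines it below. Uniform sampling of pairs attains the optimal rate for both the portfolio and the covariance matrix. The main open question is how the rate passes to that of complete observation as $k$ grows.

## References

Abdalla, P. (2024). Covariance estimation under missing observations and $L_4$–$L_2$ moment equivalence. *Electronic Journal of Statistics* 18.

Abdalla, P., Zhivotovskiy, N. (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.

Cesa-Bianchi, N., Shalev-Shwartz, S., Shamir, O. (2011). Efficient learning with partially observed attributes. *Journal of Machine Learning Research* 12.

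Fonseca, X. (2026). The decision geometry of covariance estimation for the global minimum-variance portfolio under heavy tails. arXiv:2606.27462.

Gonen, A., Rosenbaum, D., Eldar, Y. C., Shalev-Shwartz, S. (2016). Subspace learning with partial information. *Journal of Machine Learning Research* 17.

Gramacy, R. B., Lee, J. H., Silva, R. (2007). On estimating covariances between many assets with histories of highly variable length. arXiv:0710.5837.

Guédon, O., Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165.

Härdle, W. K., Klochkov, Y., Petukhina, A., Zhivotovskiy, N. (2022). Robustifying Markowitz. arXiv:2212.13996.

Hazan, E., Koren, T. (2012). Linear regression with limited observation. *International Conference on Machine Learning*.

Joly, E., Lugosi, G., Oliveira, R. I. (2017). On the estimation of the mean of a random vector. *Electronic Journal of Statistics* 11.

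Ke, Y., Minsker, S., Ren, Z., Sun, Q., Zhou, W.-X. (2019). User-friendly covariance estimation for heavy-tailed distributions. *Statistical Science* 34.

Kwapień, S., Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Mathematica* 34.

Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lounici, K. (2014). High-dimensional covariance matrix estimation with missing observations. *Bernoulli* 20.

Lugosi, G., Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics* 19.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices* 2018.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
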